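\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Nn}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf An Order Condition for Estimating HANK with Micro Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A heterogeneous-agent model can be estimated from cross-sections of $M$ households using the likelihood of a rank-$N$ vector autoregression, with $N$ read off the singular values. We ask whether this likelihood sharpens with $M$ as fast as the exact one when the low rank is only approximate. Under a generic condition on price responses and a rank condition, the answer depends on a count, however small the omitted singular values are. With $r$ shocks and $d$ endogenous prices there is a threshold $m\ge r+d$. For $N\le m$ the approximate likelihood is flat at the scale $M^{-1/2}$ on which the exact likelihood is curved. Learning $k$ parameters at that scale requires $N\ge m+k/r$, and a fixed finite rank suffices. In a HANK economy solved in closed form, one factor explains as much of the variance as we please. Yet ranks one and two cannot improve on a cube-root rate, while rank three attains the square-root rate.
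\end{abstract}

\section{Introduction}

Household surveys are short and wide, so an estimator that uses them should gain precision from the number of households $M$. Iao and Selvakumar (2024), henceforth IS, propose such an estimator for models solved in sequence space. They replace the likelihood by that of a first-order VAR of rank $N$, computed with the Dynamic Mode Decomposition (DMD). Their theory lets $M\to\infty$ in a model with exactly $N$ factors. Their application is to a model that is \emph{approximately} low rank, with $N$ set where the singular values become negligible.

This paper asks which ranks allow additional households to buy precision at the usual rate. We hold the number of periods fixed and study parameters that leave the household block unchanged, such as policy coefficients. We find a threshold $m$, at least the number of shocks plus the number of endogenous prices. At ranks up to $m$, the DMD posterior puts vanishing mass within $O(M^{-1/2})$ of the truth. Above $m$, each additional unit of rank supplies one moment condition per shock. A finite rank then restores the $\sqrt M$ rate, although the model has infinitely many factors.

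Two observations drive these results. The first is that the factor space does not move. In an exact factor model the span of the loadings typically turns with the parameters, which a large cross-section detects easily. In a sequence-space model the loadings are the household Jacobian applied to forward shifts of the price responses. Those shifts generically span \emph{all} price paths, so the factor space is determined by the household block alone.

The second is that the Euler equation still ties two consecutive cross-sections together. Yesterday's consumption function can be recovered from today's, up to yesterday's prices and today's shocks. The DMD keeps $N$ numbers from yesterday. The first $m$ are used up in solving for these unknowns, and only the rest restrict the parameters.

\paragraph{Existing results}
The closest work is IS and Sargent, Selvakumar and Yang (2026), who interpret the DMD as a principal components regression. Forni, Hallin, Lippi and Zaffaroni (2015) argue that a finite-dimensional factor space is a restrictive assumption. They build on the exact autoregressive relations of singular processes with rational spectra (see Deistler et al.\ 2010). Our responses are not rational, and our exact relations come from the Euler equation, in the tradition of Hall (1978).

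Liu and Plagborg-M{\o}ller (2023) develop full-information estimation with micro data, and Liu, Plagborg-M{\o}ller and Tan (2026) estimate the household block from long time series. Andrews (2005) and Hahn, Kuersteiner and Mazzocco (2020) study cross-sectional inference under common shocks. Ablay, Xu and Wang (2026) ask when more units improve panel VARs and local projections, and find that heterogeneous responses to an unobserved shock can remove the gain. We know of no earlier result on the rate of a truncated likelihood in a structural model of infinite rank.

\paragraph{Application}
We verify every assumption in an economy with a continuum of marginal propensities to consume (MPCs) and one fiscal shock. If MPCs range from $0.2$ to $0.3$, one factor explains at least $96\%$ of the common variance and two explain at least $99.8\%$. Neither rank achieves the $\sqrt M$ rate. Rank three does.

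\medskip
Section 2 states the general results and Section 3 solves the example. Section 4 discusses their scope, and Section 5 concludes. Proofs are in the Appendix.

\section{Estimation framework}

Let $\ell^2_n$ denote the square-summable paths of $n$ aggregate inputs to the household problem. Let $F$ be the shift-forward operator, $(Fx)_s=x_{s+1}$, and write $^\top$ for adjoints. There are $r$ shocks $\epsilon_t\sim N(0,I_r)$, independent over time, with history $\epsilon^t=(\epsilon_t,\epsilon_{t-1},\dots)$. The impulse responses of the inputs are $\I_\theta:\R^r\to\ell^2_n$, where $\theta$ lies in an open subset of $\R^k$. As in Proposition 2 of IS, the expected path of inputs and the deviation of the consumption function are
\begin{equation}\label{eq:model}
x_t=\Gamma_\theta\epsilon^t:=\sum_{j\ge0}F^j\I_\theta\epsilon_{t-j},
\qquad
c_t(\omega)=(\J x_t)(\omega):=\langle \jmath(\omega),x_t\rangle .
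\end{equation}
Here $\omega$ is an individual state and $\jmath(\omega)$ is the gradient of its consumption. We observe
\[
y_{it}=c_t(\omega_i)+v_{it},\qquad i=1,\dots,M,\quad t=0,\dots,T,
\]
with $T\ge1$ fixed. The observed states $\omega_i$ are i.i.d.\ with law $\pi$, and the errors $v_{it}$ are i.i.d.\ $N(0,1)$. States, errors and shocks are independent.

\begin{assumption}\label{a1}
The map $\theta\mapsto\Gamma_\theta$ is continuously differentiable in Hilbert--Schmidt (HS) norm. Neither $\pi$ nor $\J$ depends on $\theta$, and $\sup_\omega\|\jmath(\omega)\|<\infty$.
\end{assumption}

A fixed $\J$ is the case in which household Jacobians can be reused during estimation (Auclert et al.\ 2021). We drop the subscript at the true value $\theta_0$. A dot with subscript $h$ denotes the derivative at $\theta_0$ in direction $h$. Put $\Psi_\theta=\J\Gamma_\theta$, and let $\psi_\theta=\J\I_\theta$ be the impact response of consumption. As an operator into $L^2(\pi)$, $\Psi$ has singular values $s_1\ge s_2\ge\cdots$ and left singular functions $u_1,u_2,\dots$. Put $U=(u_1,\dots,u_N)$.

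Let the columns of $\widehat U_\theta$ be the $N$ leading eigenvectors of the model-implied covariance of $y_t$. With an infinitely long simulation that includes the measurement error, the DMD regresses $y_t$ on $\widehat U_\theta^\top y_{t-1}$ and leaves the residual covariance unrestricted. Algorithm 1 of IS therefore returns
\begin{equation}\label{eq:dmd}
\ell_N(\theta)=\sum_{t=1}^T\log p_\theta\big(y_t\mid \widehat U_\theta^\top y_{t-1}\big).
\end{equation}
The exact log-likelihood is $\ell_{\rm ex}(\theta)=\log p_\theta(y_0,\dots,y_T)$. Both condition on the states.

\subsection{The factor space}

Call a set of responses in $\ell^2_d$ \emph{cyclic} if its forward shifts span a dense subspace of $\ell^2_d$. Equivalently, the $d$ variables obey no nontrivial, purely forward-looking equation $\sum_s q_s^\top\mathbb E_tp_{t+s}=0$ with square-summable coefficients.

\begin{assumption}\label{a2}
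The responses of the first $d\ge1$ inputs, called endogenous prices, are cyclic at $\theta_0$. The forward shifts of the responses of the other inputs at $\theta_0$ span a finite-dimensional space $\X_e$, which contains those responses for every $\theta$.
\end{assumption}

The second sentence allows exogenous AR(1) inputs of known persistence.

\begin{proposition}\label{p1}
\begin{enumerate}
\item If $d=1$ and the price responses decay geometrically, then either they are cyclic or their shifts span a finite-dimensional space.
\item For any $d$ and $0<\rho<1$, the cyclic responses form a dense $G_\delta$ set in the Banach space with norm $\sum_s\rho^{-s}|\I_s|$.
\item Under Assumption \ref{a2}, the closure of $\ran\Gamma$ is $\X=\ell^2_d\oplus\X_e$. For every $\theta$, the cross-section lies in the same space $\F=\overline{\J\X}=\overline{\ran\Psi}$.
\end{enumerate}
\end{proposition}

Part 1 is a theorem of Douglas, Shapiro and Shields (1970). With one endogenous price and geometric decay, cyclicity thus holds as soon as the model fails to be \emph{exactly} of finite rank.

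\subsection{Exact restrictions}

Let $\Sp\subset\F\times\F$ be the support of $(c_t,c_{t-1})$, that is, the closure of
\[
\{(\J(Fx+\I e),\ \J x):x\in\X,\ e\in\R^r\}.
\]

\begin{definition}
Let $\B=\{g:(0,g)\in\Sp\}$. The \textbf{threshold} is $m=\dim\B$. A rank $N$ is \textbf{regular} if $s_N>s_{N+1}$ and $U^\top$ has rank $\min(N,m)$ on $\B$.
\end{definition}

The space $\B$ is the part of yesterday's cross-section that today's leaves undetermined. Regularity says that the DMD is well defined and that an $N\times m$ matrix has full rank.

\begin{assumption}\label{a3}
$\J=\K\J F+\D$, where $\K$ is bounded on $L^2(\pi)$ and $\D$ has finite rank $\bar d$. Moreover, $\J$ is injective on $\ker F$, and $\K\psi e\in\ran\D$ only if $e=0$.
\end{assumption}

The first condition is the linearized Euler equation $c_t=\K\,\mathbb E_tc_{t+1}+\D x_t$. In a standard incomplete-markets model, $\K$ is a weighted transition operator. It is bounded when $\pi$ is the stationary distribution and the weights are bounded. The other conditions say that current inputs and shocks have distinguishable effects across households.

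Put $\Nn=\ran\D+\ran\K\psi$. The exact restrictions available to a rank-$N$ VAR are
\[
\mathcal R_N=\{(u,a)\in\F\times\R^N:\langle u,f\rangle+a^\top U^\top g=0\text{ for all }(f,g)\in\Sp\}.
\]

\begin{proposition}\label{p2}
Under Assumptions \ref{a1}--\ref{a3}, $r+d\le m\le r+\bar d$. If $N$ is regular, then $\dim\mathcal R_N=\max(N-m,0)$.
\end{proposition}

In particular, $m=r+d$ when all inputs are endogenous and only their current values enter $\D$.

\subsection{The likelihood in a large cross-section}

We now state the two main results. The \emph{DMD posterior} is proportional to $e^{\ell_N}$ times a prior density that is continuous and positive at $\theta_0$. Limits are in probability as $M\to\infty$.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $N\le m$ is regular. Then for every $R$,
\[
\sup_{|h|\le R}\big|\ell_N(\theta_0+h/\sqrt M)-\ell_N(\theta_0)\big|\to0,
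\]
and the DMD posterior mass of $\{|\theta-\theta_0|\le R/\sqrt M\}$ tends to zero. If $\pi$ has finite support, both conclusions hold on every sequence of balls shrinking to $\theta_0$.
\end{theorem}

On a fixed grid of states, then, the posterior does not concentrate however many households are in each cell.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $N\ge m$ is regular. Let $\Pi_N$ be the orthogonal projection on $\mathcal R_N$.
\begin{enumerate}
\item Uniformly over bounded $h$,
\begin{gather*}
\ell_N(\theta_0+h/\sqrt M)-\ell_N(\theta_0)=h^\top S_M-\tfrac12h^\top H_Nh+o_p(1),\\
h^\top H_Nh=\sum_{t=1}^T\big\|\Pi_N(\dot\psi_h\epsilon_t,0)\big\|^2,
\end{gather*}
where $S_M$ is asymptotically centered normal given the shocks. The exact likelihood has an expansion of the same form, with a matrix $H_{\rm ex}$.
\item $\operatorname{rank}H_N\le r(N-m)$.
\item Suppose $T\ge r$ and
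\begin{equation}\label{eq:id}
\ran\K\dot\psi_h\not\subset\Nn\qquad\text{for every }h\ne0 .
\end{equation}
Then $H_{\rm ex}$ is almost surely positive definite. So is $H_N$ whenever $U^\top$ is injective on
\[
\B^+=\Big\{g:(f,g)\in\Sp\text{ for some }f\in\operatorname{span}\{\dot\psi_he:h\in\R^k,\ e\in\R^r\}\Big\},
\]
a space of dimension at most $m+kr$. Some finite regular $N$ has this property.
\item If $H_N$ is almost surely positive definite, then with probability tending to one $\ell_N$ has a local maximizer with $\sqrt M(\hat\theta-\theta_0)=H_N^{-1}S_M+o_p(1)$. The same holds for $\ell_{\rm ex}$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:id} asks that $\theta$ change the cross-sectional shape of the impact response. It excludes the standard deviations of the shocks, which only rescale that response.

\subsection{How large must $N$ be?}

Among regular ranks, curvature in all $k$ directions requires the order condition
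\begin{equation}\label{eq:order}
N\ \ge\ m+\frac kr\ \ge\ r+d+\frac kr .
\end{equation}
The size of the singular values plays no part in it. For sufficiency, it is enough that $U^\top$ be injective on $\Nn+\sum_h\ran\K\dot\psi_h$, which contains $\B^+$. This can be checked from the sequence-space solution before any data are used.

\section{Illustration with a perpetual-youth HANK model}

\subsection{Model}

All variables are deviations from a steady state in which the real interest rate is zero.

\paragraph{Households}
A household of type $\lambda$ has MPC $1-\lambda$. Given after-tax income $Z_t$, its consumption and assets are
\[
C_t=(1-\lambda)\Big(A_{t-1}+\sum_{s\ge0}\lambda^s\,\mathbb E_tZ_{t+s}\Big),
\qquad A_t=A_{t-1}+Z_t-C_t .
\]
This is the perpetual-youth consumption function used by Angeletos, Lian and Wolf (2024), with discount factor one. Types have law $\pi$ on $I=[\lambda_-,\lambda_+]\subset(0,1)$, with a density bounded above and away from zero. The survey samples from $\pi$.

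\paragraph{Government}
Monetary policy holds the real rate fixed. Debt follows $b_t=\rho b_{t-1}+\epsilon_t$, and net issuance is paid out lump sum. The unknown parameter is $\theta=\rho\in(\lambda_+,1)$.

\paragraph{Equilibrium}
Output is demand determined, as in the intertemporal Keynesian cross of Auclert, Rognlie and Straub (2024). An equilibrium is a square-summable response $z=(z_t)$ of after-tax income such that $\int A_t\,d\pi=b_t$.

\subsection{Solution in sequence space}

For $x\in\ell^2_1$ write $\hat x(\lambda)=\sum_sx_s\lambda^s$. At a given asset level the consumption function moves by $(\J x)(\lambda)=(1-\lambda)\hat x(\lambda)$, and $\I=z$. Define
\[
\nu(\lambda)=\lambda+\lambda^{-1},\qquad \varphi(w)=\int\frac{d\pi(\lambda)}{\nu(\lambda)-w},\qquad\bar\nu=\int\nu\,d\pi .
\]
We use a classical fact on reciprocals of Stieltjes transforms (Simon 2011, Chapters 2--3). There is a finite positive measure $\tilde\pi$ on $I$ with
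\begin{equation}\label{eq:strip}
\frac1{\varphi(w)}=\bar\nu-w-\int\frac{d\tilde\pi(\beta)}{\nu(\beta)-w},
\end{equation}
and its absolutely continuous part is $|\varphi(\nu(\beta)+i0)|^{-2}d\pi(\beta)$.

\begin{proposition}\label{p3}
The equilibrium is unique. It is $z_t=\int\beta^t\,d\mu_\rho(\beta)$ for the positive measure
\[
\mu_\rho=\frac1\rho\,\delta_0+\frac{1}{(1-\rho)\,\varphi(\nu(\rho))}\,\delta_\rho
+\frac{\beta}{\rho(1-\beta)(\nu(\beta)-\nu(\rho))}\,\tilde\pi(d\beta).
\]
\end{proposition}

\subsection{Estimation}

\begin{theorem}\label{t3}
In this economy the following hold for every $T\ge1$.
\begin{enumerate}
\item $\sum_{n>N}s_n^2\le\tau^{2N}\sum_ns_n^2$, where $\tau=(\lambda_+-\lambda_-)/(2-\lambda_+-\lambda_-)$.
\item Assumptions \ref{a1}--\ref{a3} hold, $m=2$, and every rank is regular.
\item For $N\ge3$, $H_N>0$ almost surely. Also $H_{\rm ex}>0$ almost surely.
\item For $N\in\{1,2\}$ and every $\alpha>1/3$,
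\[
\sup_{|\rho-\rho_0|\le M^{-\alpha}}|\ell_N(\rho)-\ell_N(\rho_0)|\to0,
\]
and the DMD posterior mass of this interval tends to zero.
\end{enumerate}
\end{theorem}

Narrowing the range of MPCs makes the model as close to rank one as we wish, but the smallest rank that achieves the $\sqrt M$ rate remains three. Since $r=d=k=1$, the order condition \eqref{eq:order} is attained. Violating it costs a power of $M$.

\section{Scope of the results}

In the HANK model of IS there are three shocks. Consumption depends on two endogenous inputs, the real return and after-tax income, and on the exogenous dispersion shock. Next period's return also enters the Euler equation, so $\bar d\le4$. If our assumptions hold there, then $5\le m\le7$. The five parameters $(\kappa_w,\phi_\pi,\phi_y,\rho_z,\rho_r)$ then call for $N\ge7$, whereas the singular values suggest $N=3$. The persistence of the dispersion shock moves $\X_e$ and is not covered.

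We have not verified cyclicity or regularity in that calibration. With several prices, cyclicity can fail for economic reasons, for example when a Taylor rule and a Phillips curve combine into a closed equation among the household's inputs. Our results are also asymptotic, so they do not conflict with the good performance that IS report at $M=300$.

Finally, $N$ is fixed throughout, and rules that let it grow with $M$ are not covered. Theorem \ref{t1} concerns the criterion and the posterior, and does not describe the sampling law of a maximizer. Theorem \ref{t2} is local and does not address global identification.

\section{Conclusion}

Singular values measure how many factors are needed to describe a cross-section. Estimation at the $\sqrt M$ rate can require more, because the VAR must first account for every shock and every endogenous price. The remedy leaves the DMD algorithm unchanged: raise the rank until the order condition and its accompanying rank condition hold. The rank that maximizes efficiency when $M$ and $T$ grow together remains to be determined.

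\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{p1}}

Douglas, Shapiro and Shields (1970, Theorem 2.2.4) show that a function holomorphic on a disc of radius greater than one is either rational or cyclic for the backward shift on $H^2$. On Taylor coefficients that shift is $F$. The shifts of a rational function span a finite-dimensional space. Applying this to each of the $r$ responses gives part 1.

For part 2, fix a finitely supported $x\in\ell^2_d$ and $\eta>0$. The set of responses whose shifts have a linear combination at distance less than $\eta$ from $x$ is open. It is also dense: truncate any response at a late date and append a small multiple of $x$ to its first column. Intersect over a countable dense set of $x$ and over $\eta=1/j$, and apply Baire's theorem.

For part 3, let $p$ be the characteristic polynomial of $F$ on $\X_e$. On $\ell^2_d$ the operator $p(F)$ has dense range, since its adjoint is multiplication of power series by a nonzero polynomial. Hence the vectors $p(F)F^j\I e$ span a dense subspace of $\ell^2_d\oplus0$. The remaining coordinates of the $F^j\I e$ span $\X_e$, so $\overline{\ran\Gamma}=\X$. Every $\I_\theta$ maps into $\X$, which is closed and $F$-invariant, and hence so does every $\Gamma_\theta$. \qed

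\medskip
From now on $\J$ is restricted to $\X$. Derivatives of $\Gamma_\theta$ also map into $\X$.

\subsection{Proof of Proposition \ref{p2}}

Let $\Lambda(x,e)=Fx+\I e$. Assumption \ref{a3} gives
\begin{equation}\label{eq:back}
\J x=\K\J\Lambda(x,e)+\D x-\K\psi e .
\end{equation}
Thus
\begin{equation}\label{eq:SN}
g-\K f\in\Nn\qquad\text{for all }(f,g)\in\Sp ,
\end{equation}
so $\B\subset\Nn$ and $m\le r+\bar d$. Equation \eqref{eq:back} also shows that
\begin{equation}\label{eq:reveal}
\J x=\J\Lambda(x,e)=0\quad\Longrightarrow\quad e=0 .
\end{equation}

The map $(x,e)\mapsto Fx$ from $\X\times\R^r$ to $\X$ is Fredholm of index $r+d$. Since $\Lambda$ is a finite-rank perturbation of it, $\dim\ker\Lambda\ge r+d$. The map $(x,e)\mapsto\J x$ sends $\ker\Lambda$ into $\B$. It is injective there: $\J x=0$ gives $e=0$ by \eqref{eq:reveal}, then $Fx=0$, and then $x=0$. Hence $m\ge r+d$.

The change of variables $(f,g)\mapsto(f,g-\K f)$ takes $\Sp$ to a closed subspace of $\F\times\Nn$. As $\Nn$ is finite dimensional, the first projection of $\Sp$ is closed. It contains $\ran\Psi$, so it equals $\F$.

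Consequently $(u,a)\in\mathcal R_N$ is determined by $a$, and necessarily $Ua\perp\B$. Conversely, suppose $Ua\perp\B$. The functional $(f,g)\mapsto\langle Ua,g\rangle$ on $\Sp$ vanishes on the kernel of the first projection. By the open mapping theorem it equals $-\langle u,f\rangle$ for some $u\in\F$. So $\mathcal R_N$ is isomorphic to $\{a:Ua\perp\B\}$, whose dimension is $N-\min(N,m)$. \qed

\subsection{Preliminaries for the theorems}

Write $[f]=M^{-1/2}(f(\omega_i))_{i\le M}$. We apply this notation to operators column by column. On product spaces it acts on each $\F$ coordinate and leaves $\R^N$ unchanged. For fixed HS operators, the law of large numbers gives $\|[A]\|_\HS\to\|A\|_\HS$ and $[A]^\top[B]\to A^\top B$. Because $\jmath$ is bounded, $\|[\J]\|_\HS\le C$, and a variance calculation gives
\begin{equation}\label{eq:clt}
[\J]^\top[\J]-\J^\top\J=O_p(M^{-1/2}),\qquad
[\J]^\top[f]-\J^\top f=O_p(M^{-1/2}).
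\end{equation}

\begin{lemma}\label{l1}
Let $s_N>s_{N+1}$. With probability tending to one, $\widehat U_\theta$ can be replaced by an orthonormal basis of the same space that is $C^1$ on a fixed ball around $\theta_0$, with derivative bounded uniformly in $M$. Moreover $\widehat U_{\theta_0}=[U]+O_p(M^{-1/2})$.
\end{lemma}

\begin{proof}
The covariance of $y_t$ is $I+M[\Psi_\theta][\Psi_\theta]^\top$. The nonzero eigenvalues of $[\Psi_\theta][\Psi_\theta]^\top$ are those of $\Gamma_\theta^\top[\J]^\top[\J]\Gamma_\theta$. On a small ball and for large $M$ they are uniformly close to the $s_n^2$. The projection $P_\theta$ on the leading $N$ eigenvectors is therefore a resolvent integral over a fixed contour, and has a bounded derivative.

Writing $u_n=s_n^{-2}\Psi\Psi^\top u_n$ and using \eqref{eq:clt}, we obtain $[\Psi][\Psi]^\top[u_n]=s_n^2[u_n]+O_p(M^{-1/2})$ and $[U]^\top[U]=I+O_p(M^{-1/2})$. The gap then gives $P_{\theta_0}[U]=[U]+O_p(M^{-1/2})$. Take $\widehat U_\theta=P_\theta[U]([U]^\top P_\theta[U])^{-1/2}$, shrinking the ball if necessary.
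\end{proof}

We work on this event and treat two designs together.
\begin{itemize}
\item In the \emph{pair design} for date $t$, let $\epsilon=\epsilon^t$ and $\Xi_\theta\epsilon=(c_t,c_{t-1})$. Put $O_\theta=\diag(I_M,\widehat U_\theta^\top)$ and $\bar O=\diag(I,U^\top)$.
\item In the \emph{full design}, let $\epsilon=\epsilon^T$ and $\Xi_\theta\epsilon=(c_T,\dots,c_0)$. Both $O_\theta$ and $\bar O$ are identities.
\end{itemize}
In each case $\Xi_\theta=\mathbf J\boldsymbol\Gamma_\theta$, where $\mathbf J$ is block diagonal with blocks $\J$ and $\boldsymbol\Gamma_\theta$ is $C^1$ in HS norm. Put $\Phi=\bar O\Xi$ and let $v$ stack the measurement errors. The retained data are $w=O_\theta(\sqrt M[\Xi]\epsilon+v)$. Up to a constant, their log density under $\theta$ is
\[
\mathcal L(\theta)=-\tfrac12\log\det(I+XX^\top)-\tfrac12w^\top(I+XX^\top)^{-1}w,
\qquad X=\sqrt M\,O_\theta[\Xi_\theta].
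\]
In the full design $\mathcal L=\ell_{\rm ex}$. A term of \eqref{eq:dmd} is the pair version of $\mathcal L$ minus the log density of $M^{-1/2}\widehat U_\theta^\top y_{t-1}$, again up to a constant. The covariance of that $N$-vector has a bounded inverse and a bounded derivative. So the gradient of its log density is at most $C(1+|y_{t-1}|^2/M)=O_p(1)$, and this term is negligible on shrinking balls.

Write $\theta=\theta_0+h/\sqrt M$ and define
\begin{gather*}
E=(I+XX^\top)^{-1/2},\qquad \tilde E=(I+X^\top X)^{-1/2},\qquad V=EX=X\tilde E,\\
\Delta=\sqrt M\,O_\theta[\Xi_\theta-\Xi],\qquad \zeta=V\epsilon+EO_\theta v,\qquad \xi=Ew=\zeta-E\Delta\epsilon .
\end{gather*}
The operators $E,\tilde E,V$ are contractions, $EV=V\tilde E$, and $E^2+VV^\top=I$. In particular $\zeta$ is standard normal.

Let $\partial$ be the derivative in one coordinate $\theta_l$. Put $D=O_\theta[\partial\Xi_\theta]$, $Y=(\partial O_\theta)[\Xi_\theta]$ and $Y_0=(\partial O_\theta)[\Xi]$. Differentiating both $X$ and $w$ gives
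\begin{equation}\label{eq:score}
\frac{\partial\mathcal L}{\partial h_l}
=\mathcal Q\big(E(D+Y)\big)-\xi^\top EY_0\epsilon-M^{-1/2}\xi^\top E(\partial O_\theta)v,
\end{equation}
where $\mathcal Q(A)=\xi^\top AV^\top\xi-\tr(AV^\top)$.

Let $\|\cdot\|_p$ be the $L^p$ norm conditional on the states, for finite $p\ge2$. Then
\begin{equation}\label{eq:mom}
\|\mathcal Q(A)\|_p\le C_p\|A\|_\HS\,(1+\|E\Delta\|_\HS)^2 .
\end{equation}
Indeed, the covariance $\Sigma$ of $\xi$ satisfies $1+\|\Sigma-I\|_\HS\le(1+\|E\Delta\|_\HS)^2$. The mean of $\mathcal Q(A)$ is $\tr(AV^\top(\Sigma-I))$ and its standard deviation is at most $\sqrt2\|A\|_\HS\|\Sigma\|$. All $L^p$ norms of Gaussian quadratic polynomials are equivalent, which proves \eqref{eq:mom}. If $A$ has rank at most $N$, the same bound holds for $\xi^\top A\epsilon$ and $\xi^\top Av$: project $\xi$ on $\ran A$ and use Cauchy--Schwarz.

For $p>k$, Morrey's inequality and Fubini's theorem give, for any random $C^1$ function $f$,
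\begin{equation}\label{eq:morrey}
\Big\|\sup_{|h|\le R}|f(h)-f(0)|\Big\|_p\le CR\sup_{|h|\le R}\|\nabla f(h)\|_p .
\end{equation}

\begin{lemma}\label{l2}
In the pair design, let $\delta_M\to0$ and $\varrho_M=\sup_{|\theta-\theta_0|\le\delta_M}\|E\diag([\J],I_N)\|$. If $\sqrt M\delta_M\varrho_M\to0$, then $\sup_{|\theta-\theta_0|\le\delta_M}|\ell_N(\theta)-\ell_N(\theta_0)|\to0$.
\end{lemma}

\begin{proof}
Each of $D$, $Y$, $Y_0$, $\partial O_\theta$ and $\Delta/|h|$ equals $\diag([\J],I_N)$ times an operator of bounded HS norm. The operators $Y_0$ and $\partial O_\theta$ have rank at most $N$. So \eqref{eq:score} has $L^p$ norm at most $C\varrho_M(1+\varrho_M|h|)^2$. Apply \eqref{eq:morrey} with $R=\sqrt M\delta_M$ and sum over $t$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The closure of $\ran\Phi$ contains $\{0\}\times U^\top\B=\{0\}\times\R^N$, and its first projection is dense in $\F$. So $\ran\Phi$ is dense in $\F\times\R^N$. Given $\eta>0$, we can therefore choose a finite-rank $A$ with $\|\diag(\J,I_N)-\Phi A\|_\HS<\eta$. By Lemma \ref{l1},
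\begin{equation}\label{eq:XPhi}
\|M^{-1/2}X-[\Phi]\|_\HS\to0
\end{equation}
uniformly on shrinking balls. Since $\|EX\|\le1$, we get $\varrho_M\le M^{-1/2}\|A\|+\eta+o_p(1)$. Hence $\varrho_M\to0$, and Lemma \ref{l2} applies with $\delta_M=R/\sqrt M$.

If $\pi$ has finite support, then $\F$ is finite dimensional and $\Phi$ is onto. We can write $M^{-1/2}X=[\Phi_{\theta,M}]$, where $\Phi_{\theta,M}$ maps into $\F\times\R^N$ and converges to $\Phi$ uniformly on shrinking balls. It therefore has a right inverse of bounded norm, and $\diag(\J,I_N)=\Phi_{\theta,M}A_{\theta,M}$ with $A_{\theta,M}$ bounded. Thus $\varrho_M=O_p(M^{-1/2})$, and Lemma \ref{l2} applies to every $\delta_M\to0$.

In either case $\ell_N$ is asymptotically constant on the ball of radius $b\delta_M$, for each fixed $b>1$. The posterior mass of the ball of radius $\delta_M$ is then at most $b^{-k}+o_p(1)$. Let $b\to\infty$. \qed

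\subsection{Proof of Theorem \ref{t2}}

Consider either design. Let $\Pi$ project on the orthogonal complement of $\ran\Phi$ in $\F\times\R^N$ or $\F^{T+1}$. In the pair design $\Pi=\Pi_N$. Let $Q$ project on $(\ker\Xi)^\perp$. Let $Q_0$ project on the in-sample shocks, meaning $\epsilon_t$ in the pair design and $\epsilon_1,\dots,\epsilon_T$ in the full design. Put $G_h=\Pi\bar O\dot\Xi_h$, and write $G_l$ when $h$ is the $l$th unit vector. All limits below are uniform over $|h|\le R$.

\paragraph{Claim 1.}
\emph{$\ker\Phi=\ker\Xi$, $Q_0=Q_0Q$ and $G_h=G_hQ_0$. In the pair design, $G_h\epsilon=\Pi_N(\dot\psi_h\epsilon_t,0)$.}

The first statement is trivial in the full design. In the pair design, $\Phi\epsilon=0$ gives $c_t=0$, so $c_{t-1}\in\B$. It also gives $U^\top c_{t-1}=0$, so $c_{t-1}=0$ by regularity. The second statement is \eqref{eq:reveal}.

For the rest, differentiate the law of motion to get $\dot x_t=F\dot x_{t-1}+\dot\I_h\epsilon_t$. Earlier shocks enter $\dot\Xi_h\epsilon$ only through the initial value $\dot x\in\X$, which contributes $(\dots,\J F\dot x,\J\dot x)$. Since $\ran\Gamma$ is dense in $\X$, this vector lies in $\overline{\ran\Xi}$, and $\Pi\bar O$ annihilates it.

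\paragraph{Claim 2.}
\emph{$\tilde E\to0$ uniformly on compact subsets of $\ran Q$. Hence $\|A\tilde E\|_\HS\to0$ for every fixed HS operator with $A=AQ$.}

By \eqref{eq:XPhi}, which holds in both designs, $\Phi^\top f=M^{-1/2}X^\top[f]+o_p(1)$. As $\|\tilde EX^\top\|\le1$, we get $\tilde E\Phi^\top f\to0$. These vectors are dense in $\ran Q$ by Claim 1, and $\tilde E$ is a contraction.

\paragraph{Claim 3.}
\emph{For each $f$, $E[f]-[\Pi f]\to0$ and $V^\top[\Pi f]\to0$.}

If $f=\Phi a$, then $E[f]=M^{-1/2}Va+o_p(1)\to0$. This extends to $\overline{\ran\Phi}$ by density. It remains to treat $f=\Pi f$. Since $\Phi^\top f=0$,
\[
X^\top[f]=\Delta^\top[f]+\sqrt M[\Xi]^\top O_\theta^\top[f]
=\Delta^\top[f]+\boldsymbol\Gamma^\top\Big\{\sqrt M\big([\mathbf J]^\top O_\theta^\top[f]-\mathbf J^\top\bar O^\top f\big)\Big\}.
\]
The first term is $G_h^\top f+o_p(1)$, and $G_h^\top f$ stays in a compact subset of $\ran Q$ by Claim 1. The second term lies in $\ran Q$, because $[\Xi]=[\Xi]Q$ almost surely. The vector in braces is $O_p(1)$ by \eqref{eq:clt} and Lemma \ref{l1}, and $\boldsymbol\Gamma^\top$ is compact. So, with probability as close to one as desired, the second term also stays in a fixed compact subset of $\ran Q$.

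Claim 2 now gives $V^\top[f]=\tilde EX^\top[f]\to0$. Finally, $(I-E)^2\preceq I-E^2=VV^\top$ gives $E[f]-[f]\to0$.

\paragraph{The expansion.}
Claim 3 extends to fixed HS operators by truncating columns. Therefore
\begin{equation}\label{eq:limits}
ED-[G_l],\qquad E\Delta-[G_h],\qquad E[G_l]-[G_l],\qquad V^\top[G_l],\qquad V^\top E\Delta
\end{equation}
all tend to zero in HS norm. Below, $o(1)$ denotes a term whose conditional $L^p$ norms tend to zero in probability.

The Gaussian sequence $V^\top\zeta-\epsilon$ has covariance $\tilde E^4+V^\top E^2V=\tilde E^2$. Use Claim 2, \eqref{eq:limits} and $[\Xi]=[\mathbf J]\boldsymbol\Gamma Q$ to obtain
\begin{equation}\label{eq:filter}
\|[\Xi]\tilde E\|_\HS\to0,\qquad[\Xi](V^\top\xi-\epsilon)=o(1),\qquad Q_0(V^\top\xi-\epsilon)=o(1).
\end{equation}

The last term of \eqref{eq:score} is $o(1)$. By \eqref{eq:mom} we may replace $Y$ with $Y_0$ and $ED$ with $[G_l]$. The terms in $Y_0$ sum to
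\[
\xi^\top E(\partial O_\theta)[\Xi](V^\top\xi-\epsilon)-\tr\big(V^\top(\partial O_\theta)[\Xi]\tilde E\big).
\]
This is $o(1)$ by \eqref{eq:filter}, because $\partial O_\theta$ has bounded HS norm.

There remains $\mathcal Q([G_l])$. Its trace term tends to zero, since $V^\top[G_l]\to0$ and has bounded rank. By \eqref{eq:limits},
\[
[G_l]^\top\xi=[\bar O^\top G_l]^\top v-G_l^\top G_h\epsilon+o(1).
\]
Taking the inner product with $Q_0V^\top\xi=Q_0\epsilon+o(1)$ yields
\[
\frac{\partial\mathcal L}{\partial h_l}=v^\top[\bar O^\top G_l]\epsilon-\langle G_l\epsilon,G_h\epsilon\rangle+o(1).
\]
The first term does not depend on $h$. Apply \eqref{eq:morrey} to the remainder, and sum over $t$ in the pair design. Given shocks and states, the resulting $S_M$ is linear in the measurement errors, and its covariance converges by the law of large numbers. This proves part 1.

\paragraph{The curvature.}
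The map $h\mapsto\Pi_N(\dot\psi_h\,\cdot\,,0)$ takes values in the linear maps from $\R^r$ to $\mathcal R_N$, a space of dimension $r(N-m)$. Its kernel lies in $\ker H_N$, which proves part 2.

For part 3, note that $\epsilon_1,\dots,\epsilon_T$ span $\R^r$ almost surely. By \eqref{eq:SN} and \eqref{eq:id}, it suffices to show that zero curvature in direction $h$ implies $(\dot\psi_h\epsilon_t,0)\in\Sp$ for every $t$.

If $h^\top H_{\rm ex}h=0$, then $\dot\Xi_h\epsilon\in\overline{\ran\Xi}$, so $(\J\dot x_t,\J\dot x_{t-1})\in\Sp$ for every $t$. Subtracting $(\J F\dot x_{t-1},\J\dot x_{t-1})\in\Sp$ gives the conclusion.

If $h^\top H_Nh=0$, then $(\dot\psi_h\epsilon_t,0)\perp\mathcal R_N$. Choose $g$ with $(\dot\psi_h\epsilon_t,g)\in\Sp$, which is possible by the proof of Proposition \ref{p2}. That proof also gives $a^\top U^\top g=0$ whenever $Ua\perp\B$, so $U^\top g\in U^\top\B$. After subtracting an element of $\B$ we have $U^\top g=0$. Since $g\in\B^+$, it follows that $g=0$.

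The bound on $\dim\B^+$ is immediate. The singular functions with $s_n>0$ span $\F\supset\B^+\supset\B$. So $U^\top$ is injective on $\B^+$ at some finite $N$ with $s_N>s_{N+1}$, and that $N$ is regular.

For part 4, the quadratic in part 1 is strictly concave with maximizer $H_N^{-1}S_M=O_p(1)$. The expansion is uniform on balls whose radius grows slowly enough. A maximizer over such a ball is within $o_p(1)$ of $H_N^{-1}S_M$, and so is interior with probability tending to one. The exact likelihood is treated identically. \qed

\subsection{Proof of Proposition \ref{p3}}

Let $L=F^\top$ and $W=F+L$, so that $FL=I$ and the spectrum of $W$ is $[-2,2]$. The asset response $A$ of type $\lambda$ solves
\[
(I-\lambda L)A=\lambda(I-\lambda F)^{-1}(I-F)z .
\]
Since $(I-\lambda F)(I-\lambda L)=\lambda(\nu(\lambda)-W)$, we have $A=(\nu(\lambda)-W)^{-1}(I-F)z$.

Let $\mathbf 1_s$ be the $s$th unit sequence, and put $\kappa_\beta=(\beta^{t+1})_{t\ge0}=(\nu(\beta)-W)^{-1}\mathbf 1_0$. With $\gamma=\rho(I-F)z$, market clearing reads $\varphi(W)\gamma=\kappa_\rho$. The function $\varphi$ is positive on $[-2,2]$, so $\varphi(W)$ is invertible. By \eqref{eq:strip} and the resolvent identity,
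\begin{equation}\label{eq:gamma}
\gamma=\mathbf 1_0+\frac{\kappa_\rho}{\varphi(\nu(\rho))}+\int\frac{\kappa_\beta}{\nu(\beta)-\nu(\rho)}\,d\tilde\pi(\beta).
\end{equation}
All weights are positive, because $\nu(\rho)<\nu(\beta)$ for $\beta\in I$. As $I-F$ is injective on $\ell^2_1$, the unique solution is $z_t=\rho^{-1}\sum_{s\ge t}\gamma_s$. Summing the geometric series gives $\mu_\rho$. \qed

\subsection{Proof of Theorem \ref{t3}}

\paragraph{Approximate rank.}
The $j$th column of $\Psi$ is $(1-\lambda)\int\beta^j(1-\lambda\beta)^{-1}d\mu_\rho(\beta)$. Replace $(1-\lambda\beta)^{-1}$ by its Taylor polynomial of degree $N-1$ at the midpoint $\lambda_c$ of $I$. This produces an operator of rank at most $N$. The relative error of the integrand is
\[
\left|\frac{\beta(\lambda-\lambda_c)}{1-\lambda_c\beta}\right|^N\le\tau^N .
\]
The integrand is nonnegative, so the HS error is at most $\tau^N\|\Psi\|_\HS$. This proves part 1.

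\paragraph{Cyclicity.}
Assumption \ref{a1} follows from Proposition \ref{p3}. The Hilbert transform is bounded on $L^2$ and $\pi$ has a bounded density, so $\varphi(\nu(\cdot)+i0)\in L^2(I)$. The density of $\pi$ is also bounded below. Hence the density of the absolutely continuous part of $\mu_\rho$ has an integrable reciprocal on $I$.

The operator $\Gamma_\rho$ is the symmetric matrix $(z_{s+j})$. By Cauchy--Schwarz, for $q\in\ell^2_1$ and uniformly for $\rho$ near $\rho_0$,
\begin{equation}\label{eq:coerce}
\|\hat q\|_{L^1(I)}^2\le C\int\hat q^2\,d\mu_\rho=C\langle q,\Gamma_\rho q\rangle .
\end{equation}
As $\hat q$ is analytic, $\Gamma_\rho$ is injective and so has dense range. This is Assumption \ref{a2}.

\paragraph{A monotone ratio.}
We claim that $\dot z_t/z_t$ is strictly increasing in $t$. Put
\[
\chi=\varphi(W)^{-1}\mathbf 1_0=\bar\nu\mathbf 1_0-\mathbf 1_1-\int\kappa_\beta\,d\tilde\pi(\beta).
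\]
Then $\chi_t\le0$ for $t\ge1$, and
\[
(\nu(\rho)-W)\gamma=\chi,\qquad(\nu(\rho)-W)\dot\gamma=(\rho^{-2}-1)\gamma .
\]
We have $\gamma>0$ by \eqref{eq:gamma}, and $\dot\gamma>0$ by the Neumann series for the resolvent. The Wronskian $\mathcal W_t=\dot\gamma_{t+1}\gamma_t-\dot\gamma_t\gamma_{t+1}$ satisfies
\[
\mathcal W_t-\mathcal W_{t-1}=-(\rho^{-2}-1)\gamma_t^2+\dot\gamma_t\chi_t<0\qquad(t\ge1).
\]
It tends to zero, so it is positive for all $t\ge0$. Thus $\dot\gamma_t/\gamma_t$ is strictly increasing. So is the weighted tail average $\sum_{s\ge t}\dot\gamma_s/\sum_{s\ge t}\gamma_s=\dot z_t/z_t+1/\rho$, which proves the claim.

\paragraph{Rank conditions.}
The Euler equation holds with $\K$ equal to multiplication by $\lambda$ and $\D x=(1-\lambda)x_0$. Put
\[
f_1=1-\lambda,\qquad f_2=\K\psi,\qquad f_3=\K\dot\psi .
\]
A linear combination of these functions has the form
\[
(1-\lambda)\Big(a_1+\sum_t(a_2z_t+a_3\dot z_t)\lambda^{t+1}\Big).
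\]
By the monotone ratio and Descartes' rule of signs for power series, a nontrivial combination of $f_1,\dots,f_n$ has at most $n-1$ zeros in $I$, for $n=1,2,3$. That is, these are Chebyshev systems. In particular the three functions are independent. This gives Assumption \ref{a3} and \eqref{eq:id}, and $m=2$ follows from Proposition \ref{p2}.

The operator $\Psi\Psi^\top$ has kernel
\[
(1-\lambda)(1-\lambda')\iint\frac{d\mu_\rho(\beta)\,d\mu_\rho(\beta')}{(1-\lambda\beta)(1-\beta\beta')(1-\beta'\lambda')} .
\]
Cauchy's determinant shows that $(1-xy)^{-1}$ is strictly totally positive on $[0,1)^2$, meaning that all its minors at increasing arguments are positive. Since $\mu_\rho$ has infinite support, the Cauchy--Binet formula gives the same property for this kernel.

A continuous, symmetric, strictly totally positive kernel has simple positive eigenvalues, and its first $n$ eigenfunctions form a Chebyshev system on the interior of the interval for every $n$ (Gantmacher and Krein 2002, Chapter IV). For $n\le3$, Cauchy--Binet gives
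\[
\det\big(\langle u_i,f_j\rangle\big)_{i,j\le n}
=\int_{\lambda_1<\dots<\lambda_n}\det\big(u_i(\lambda_j)\big)\det\big(f_i(\lambda_j)\big)\,d\pi^{\otimes n}\ne0,
\]
because each determinant in the integrand has a constant strict sign. Now $\B=\operatorname{span}(f_1,f_2)$ and $\B^+\subset\operatorname{span}(f_1,f_2,f_3)$. So every rank is regular, and $U^\top$ is injective on $\B^+$ for $N\ge3$. Part 2 follows, and Theorem \ref{t2} gives part 3.

\paragraph{The cube-root bound.}
Let $N\le2$ and let $\rho$ lie in a shrinking ball. We show that $\varrho_M=O_p(M^{-1/6+\varepsilon})$ for every $\varepsilon>0$. Let $(u,a)\in\R^M\times\R^N$ be the image of a unit vector under $E$. Then
\[
|u|^2+|a|^2+\|X^\top(u,a)\|^2=1,
\]
and we must bound $\|[\J]^\top u\|+|a|$. Put $q=L[\J]^\top u+[\J]^\top\widehat U_\rho a$, so that $\|q\|\le C$. Separating the current shock from earlier ones in $X^\top(u,a)$ gives
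\begin{equation}\label{eq:small}
|\langle z,[\J]^\top u\rangle|\le M^{-1/2},\qquad\|\Gamma_\rho q\|\le M^{-1/2}.
\end{equation}

Since $\J L=\K\J$, we have $Fq=[\J]^\top\tilde u$, where $\tilde u_i=u_i+\lambda_i(\widehat U_\rho a)_i$, $\lambda_i$ is the type of household $i$, and $|\tilde u|\le2$. The sequence $q$ decays geometrically, so
\[
\|Fq\|^2\le\sum_{s\ge1}s\,q_s^2=\tilde u^\top\big[(1-\lambda)\hat q'(\lambda)\big]\le2\sup_I|\hat q'| .
\]
Also $|q_0|\le\sup_I|\hat q|+C\|Fq\|$. Together with $\|q\|\le C$, these give $\|q\|^2\le C\|\hat q\|_{C^1(I)}$.

Every derivative of $\hat q$ on $I$ is bounded by a constant times $\|q\|$. For each $\eta\in(0,1)$, the Gagliardo--Nirenberg inequality, \eqref{eq:coerce} and \eqref{eq:small} therefore give
\[
\|q\|^2\le C_\eta\|\hat q\|_{L^1(I)}^{1-\eta}\|q\|^\eta
\le C_\eta\big(M^{-1/4}\|q\|^{1/2}\big)^{1-\eta}\|q\|^\eta .
\]
Hence $\|q\|\le C_\eta M^{-(1-\eta)/(6-2\eta)}$.

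With $f_2$ evaluated at $\rho$, we have
\[
[f_1]^\top\widehat U_\rho a=q_0,\qquad
[f_2]^\top\widehat U_\rho a=\langle z,Fq\rangle-\langle z,[\J]^\top u\rangle .
\]
The $2\times N$ matrix on the left converges to $(\langle f_i,u_j\rangle)$, which is injective for $N\le2$. So $|a|\le C(\|q\|+M^{-1/2})$ with probability tending to one. Finally, $\|[\J]^\top u\|\le\|q\|+C|a|$. This proves the bound on $\varrho_M$.

Lemma \ref{l2} now applies with $\delta_M=bM^{-\alpha}$ for any $b$ and any $\alpha>1/3$. The posterior statement follows as in Theorem \ref{t1}. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Ablay, M., M. Xu and E. Wang (2026): ``When Does $N$ Buy Precision? Heterogeneous Responses to Aggregate Shocks in Micro Panels,'' arXiv:2611.00677.
\item Andrews, D. W. K. (2005): ``Cross-Section Regression with Common Shocks,'' \emph{Econometrica}, 73.
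\item Angeletos, G.-M., C. Lian and C. K. Wolf (2024): ``Can Deficits Finance Themselves?'' \emph{Econometrica}, 92.
\item Auclert, A., B. Bard\'oczy, M. Rognlie and L. Straub (2021): ``Using the Sequence-Space Jacobian to Solve and Estimate Heterogeneous-Agent Models,'' \emph{Econometrica}, 89.
\item Auclert, A., M. Rognlie and L. Straub (2024): ``The Intertemporal Keynesian Cross,'' \emph{Journal of Political Economy}, 132.
\item Deistler, M., B. D. O. Anderson, A. Filler, C. Zinner and W. Chen (2010): ``Generalized Linear Dynamic Factor Models: An Approach via Singular Autoregressions,'' \emph{European Journal of Control}, 16.
\item Douglas, R. G., H. S. Shapiro and A. L. Shields (1970): ``Cyclic Vectors and Invariant Subspaces for the Backward Shift Operator,'' \emph{Annales de l'Institut Fourier}, 20.
\item Forni, M., M. Hallin, M. Lippi and P. Zaffaroni (2015): ``Dynamic Factor Models with Infinite-Dimensional Factor Spaces: One-Sided Representations,'' \emph{Journal of Econometrics}, 185.
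\item Gantmacher, F. R. and M. G. Krein (2002): \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, AMS Chelsea.
\item Hahn, J., G. Kuersteiner and M. Mazzocco (2020): ``Estimation with Aggregate Shocks,'' \emph{Review of Economic Studies}, 87.
\item Hall, R. E. (1978): ``Stochastic Implications of the Life Cycle--Permanent Income Hypothesis: Theory and Evidence,'' \emph{Journal of Political Economy}, 86.
\item Iao, M. C. and Y. J. Selvakumar (2024): ``Estimating HANK with Micro Data,'' arXiv:2402.11379.
\item Liu, L. and M. Plagborg-M{\o}ller (2023): ``Full-Information Estimation of Heterogeneous Agent Models Using Macro and Micro Data,'' \emph{Quantitative Economics}, 14.
\item Liu, L., M. Plagborg-M{\o}ller and N. M. P. Tan (2026): ``Limited-Information Estimation of Heterogeneous Agent Models,'' arXiv:2608.13953.
\item Sargent, T. J., Y. J. Selvakumar and Z. Yang (2026): ``Dynamic Mode Decompositions and Vector Autoregressions.''
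\item Simon, B. (2011): \emph{Szeg\H o's Theorem and Its Descendants}, Princeton University Press.
\end{list}

\end{document}
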